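# Global Bilevel Learning under Gaussian Noise by Recycling Lower Level Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many lower level problems must be solved to learn globally near-optimal parameters of a convex variational model. The data carry Gaussian noise of known level, the upper level objective is the expectation of a bounded loss, and the residuals are bounded in terms of the noise. The parameters are either weights in the data term, which include the usual regularisation parameter, or weights of smooth regularisers in denoising.

We give an algorithm that reuses each reconstruction, together with the Jacobian of its residual, at nearby parameters. Its number of solves does not depend on the conditioning of the lower level problem. For a fixed number of data weights in a sufficiently large box, and a black-box regulariser, this number is worst-case optimal up to one logarithm. For arbitrarily many data weights, each confined to a short range, we determine when polynomially many solves suffice. We also prove that the expected loss is real analytic. Finally, we give problems with $d$ parameters that are solved with $O(d)$ recycled solves, but that require $e^{\Omega(\sqrt d)}$ values and gradients at feasible points if these carry polynomially small adversarial errors.

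## 1 Introduction

Variational methods recover an image from noisy measurements $y$ by solving

$$\min_u \tfrac12\|Bu-y\|^2+\alpha R(u), \tag{1}$$

where $B$ is the forward operator and $R$ is a regulariser such as total variation (TV). Bilevel optimisation chooses $\alpha$ so that the reconstructions are close to known ground truths. It also applies to models with many parameters, such as the weights of several regularisers (Kunisch and Pock 2013) or an MRI sampling pattern (Sherry et al. 2020). Its main cost is that the lower level problem (1) is solved again for every parameter that is tried.

Power and Pawley (2021) reduce the cost of bilevel learning in two ways. They recycle Krylov subspaces between upper level iterations, and they use inexact gradients controlled by an error bound. Both directions have since been developed (Ehrhardt and Roberts 2023; Ehrhardt, Gazzola, and Scott 2024; Salehi et al. 2025), and Ebner et al. (2026) bound the number of solves used by derivative-free methods.

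These methods seek stationary points. The constants in their guarantees involve the strong convexity and smoothness of the lower level objective, or the Lipschitz constant of its solution map, and they deteriorate for ill-posed problems. Statistical analyses such as Chada et al. (2020) count training pairs rather than solves. Grid search does give a global guarantee, but a Lipschitz argument requires of order $\varepsilon^{-d}$ grid points to reach accuracy $\varepsilon$ with $d$ parameters.

This leaves a basic question: how many lower level solves does it take to solve the bilevel problem globally?

Our answer rests on recycling the reconstructions themselves. A minimiser for one parameter is an exact minimiser for another parameter and modified data. If the noise is Gaussian, the modification can be corrected by a weight. We show that the variance of this weight does not depend on the conditioning of the lower level problem.

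Throughout, the lower level problem is one of the two convex models of Section 2.1, the objective is the expectation of a loss in $[0,1]$, and Assumption 2.1 holds. That assumption supplies numbers $\Lambda_j$ which bound the residuals relative to the noise. A solve returns a reconstruction and the Jacobian of its residual. The lower bounds concern weights in the data term and a regulariser that is accessed only through solves.

1. **Few parameters.** Let $d$ be fixed, let $\log\alpha_j$ range over an interval of length $T_j$, and put $V=\prod_j(1+\Lambda_jT_j)$. Then $O(V\varepsilon^{-2}\log(V/\varepsilon))$ solves suffice to find a global $\varepsilon$-minimiser. Once $V$ exceeds a constant, $\Omega(V\varepsilon^{-2})$ solves are necessary (Theorem 4.3a).
2. **Many parameters.** For every compact parameter set, $e^{O(\mathcal H+1)}d\,\varepsilon^{-2}\log(1/\varepsilon)$ solves suffice, where $\mathcal H$ is an entropy of the set. If each $\log\alpha_j$ varies by at most $1/10$ and $\mathcal H$ exceeds a constant, $e^{\Omega(\mathcal H)}\varepsilon^{-2}$ solves are necessary (Theorem 4.3b).
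3. **Regularity.** The objective is real analytic, even for a discontinuous loss and, in the case of data weights, a nonsmooth regulariser (Theorem 5.1). For fixed $d$, inexact solves without Jacobians therefore suffice, at the price of further logarithms (Corollary 5.2).
4. **Recycling versus inexact gradients.** On certain boxes with sides of order $d^{-1/2}$, recycling reaches constant accuracy with $O(d)$ solves. Any method that sees only values and gradients in the box, with polynomially small adversarial errors, needs $e^{\Omega(\sqrt d)}$ of them (Theorem 5.3).

These bounds count solves. The remaining arithmetic in our algorithm may be exponential in $d$.

Several ingredients are borrowed. The change of variables from data to solution and subgradient was used for the Lasso, with importance sampling, by Zhou (2014), and for general convex programs by Tian Harris et al. (2016). Evaluating many parameters from one sample by likelihood ratios is classical (Rubinstein and Shapiro 1993) and is also used for bandits (Lattimore, Lattimore, and Reid 2016). The entropy $\mathcal H$ is familiar from Yang and Barron (1999). To our knowledge, the conditioning-free bounds on the weights and the four results above are new.

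Section 2 formulates the problem. Section 3 develops the recycling method, Section 4 proves the lower bounds, and Section 5 treats inexact values and gradients. Section 6 concludes.

## 2 Problem Formulation

### 2.1 Bilevel learning from noisy data

Let $u^\star\in\mathbb R^n$ be a random ground truth, for example a uniformly chosen training image. The data are

$$y=Bu^\star+\sigma\xi,$$

where $B\in\mathbb R^{m\times n}$ and $\sigma>0$ are known, and $\xi\sim\mathcal N(0,I_m)$ is independent of $u^\star$. We write the parameters as $\alpha_j=e^{\theta_j}$ for $j=1,\dots,d$. Norms without a subscript are Euclidean. The letters $c,C$ denote positive constants, which are absolute unless they carry a subscript.

**Model I (weights in the data term).** The measurements are partitioned into $d$ groups of sizes $m_j\ge1$, with coordinate projectors $\Pi_j$. The lower level objective is

$$E(u;\theta,y)=\sum_{j=1}^d\frac{1}{2\alpha_j}\|\Pi_j(Bu-y)\|^2+R(u).$$

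Here $R$ is proper, lower semicontinuous and convex, and we assume that there is a unique minimiser $\hat u_\theta(y)$ for all $\theta$ and $y$. Any amount of strong convexity ensures this. For $d=1$ the model is (1). We set $r_j=\Pi_j(y-B\hat u_\theta(y))$.

**Model II (weights of regularisers in denoising).** Here $B=I$ and

$$E(u;\theta,y)=\tfrac12\|u-y\|^2+R_0(u)+\sum_{j=1}^d\alpha_jR_j(u).$$

The functions $R_0,\dots,R_d$ are convex and $C^2$. For $j\ge1$, the number $m_j\ge1$ bounds the rank of $\nabla^2R_j$. The minimiser is again $\hat u_\theta(y)$, and we set $r_j=\alpha_j\nabla R_j(\hat u_\theta(y))$.

In both models we write $r_z=\sum_jz_jr_j$. The map $\hat u_\theta$ has a closed graph, so it is Borel. Given a Borel loss $\ell$ with values in $[0,1]$ and a nonempty compact set $\Theta\subset\mathbb R^d$, the upper level problem is

$$\min_{\theta\in\Theta}L(\theta),\qquad L(\theta)=\mathbb E\,\ell(\hat u_\theta(y),u^\star). \tag{2}$$

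The mean squared error of images clipped to $[0,1]^n$ is one such loss. A point $\theta\in\Theta$ is an *$\varepsilon$-minimiser* if $L(\theta)\le\inf_\Theta L+\varepsilon$.

The expectation in (2) includes the noise. We make no claim about a finite sum in which the noise is frozen.

### 2.2 Measuring the parameter set

Write $\|z\|_\Lambda^2=\sum_j\Lambda_j^2|z_j|^2$. The following assumption is in force throughout.

**Assumption 2.1.** There are known numbers $\Lambda_j\ge\sqrt{m_j}$ such that, for every $\theta\in\Theta$, almost surely:

- in Model I, $\|r_j\|\le\sigma(\Lambda_j+\|\Pi_j\xi\|)$ for all $j$;
- in Model II, $\|r_z\|\le\sigma\|z\|_\Lambda$ for all $z\in\mathbb R^d$.

**Definition 2.2 (anchors).** Points of $\Theta$ form a set of *anchors of radius $\varrho$* if, for every $\theta\in\Theta$, one of them, $\theta_a$, satisfies

$$\|\theta-\theta_a\|_\Lambda\le\varrho\qquad\text{and}\qquad\|\theta-\theta_a\|_\infty\le1/10.$$

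Let $N(\varrho)$ be the least size of such a set, and put

$$\mathcal H=\inf_{\varrho>0}\{\log N(\varrho)+\varrho^2\}.$$

If $\Theta$ is an axis-parallel box with side lengths $T_j>0$, put $V=\prod_j(1+\Lambda_jT_j)$.

### 2.3 The cost of an algorithm

A *solve* takes any pair $(\theta,y)$ and returns $\hat u_\theta(y)$, the vectors $r_j$, and their Jacobians $Dr_j$ with respect to $y$ where these exist. Lemma 3.1 shows that they exist almost everywhere.

For a $C^2$, strongly convex lower level objective, the Jacobians come from $m$ linear systems with the Hessian at the computed point. Charging each system as a further solve would multiply our upper bounds by $m+1$. For fixed $d$, Corollary 5.2 avoids the Jacobians altogether.

An algorithm knows $B$, $\sigma$, $\ell$, $\Theta$ and the $\Lambda_j$. It may draw independent pairs $(u^\star,y)$, and it accesses the regulariser only through solves.

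**Definition 2.3.** Fix $\Theta$, the $m_j$ and the $\Lambda_j$. Then $Q(\varepsilon)$ is the least budget of solves with which some randomised algorithm returns an $\varepsilon$-minimiser with probability at least $2/3$, for every instance of Model I that satisfies Assumption 2.1.

### 2.4 Case studies

**The regularisation parameter.** Take Model I with $d=1$, and suppose that $R$ is minimised at $0$. Comparing $\hat u$ with $0$ gives $\|y-B\hat u\|\le\|y\|$. For bounded ground truths we may therefore take

$$\Lambda=\max\{\sqrt m,\ \sup\|Bu^\star\|/\sigma\}.$$

This covers every $B$ with $R=R_\gamma+\frac\lambda2\|\cdot\|^2$, where $R_\gamma$ is smoothed or exact TV. Neither $\gamma$ nor $\lambda$ enters $\Lambda$. Power and Pawley do not multiply the penalty $\lambda$ by $\alpha$; Remark 4.4 treats that variant.

**Sampling weights.** In Model I, the numbers $1/\alpha_j$ are positive weights on individual measurements or on lines of Fourier space. If $R$ confines images to a bounded set and the ground truths are bounded, we may take

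$$\Lambda_j=\max\{\sqrt{m_j},\ \sup\|\Pi_jB(u-u^\star)\|/\sigma\},$$

where the supremum is over admissible $u$ and $u^\star$.

**Spatially varying TV.** In Model II, let $R_j(u)=\rho_\gamma([\mathcal Au]_j)$. Here $\mathcal A$ is the finite difference operator and $\rho_\gamma$ is a convex $C^2$ smoothing of the absolute value with $|\rho_\gamma'|\le1$. If $\alpha_j\le\bar\alpha$ on $\Theta$, then $m_j=1$ and $\Lambda_j=\max\{1,\bar\alpha\|\mathcal A\|/\sigma\}$ are admissible for every $\gamma$.

## 3 Recycling Lower Level Solutions

### 3.1 Introduction

Krylov recycling uses the work done at one parameter to shorten the work at the next. In this section the earlier work replaces the next solve entirely. Section 3.2 moves a solution from one parameter to another, Section 3.3 bounds the variance that this creates, and Section 3.4 gives the algorithm.

### 3.2 Moving a solution to a new parameter

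Fix $\theta$. For $z\in(-1,\infty)^d$, define $\theta'$ by $\alpha_j'=(1+z_j)\alpha_j$, and define

$$\mathcal T(y)=y+r_z(y),$$

where $r_z$ is computed at $\theta$.

**Lemma 3.1.** *The map $\mathcal T$ is a locally Lipschitz bijection of $\mathbb R^m$, and*

$$\hat u_{\theta'}(\mathcal T(y))=\hat u_\theta(y).$$

*For almost every $y$ there are symmetric matrices $C_j\succeq0$ with $\sum_jC_j\preceq I$ and $\operatorname{tr}C_j\le m_j$ such that, with $C_z=\sum_jz_jC_j$,*

$$\det(I+Dr_z)=\det(I+C_z)\qquad\text{for all }z\in\mathbb C^d. \tag{3}$$

*Proof.* Consider Model I. Put $A=\sum_j\alpha_j\Pi_j$, $Z=\sum_jz_j\Pi_j$ and $r=y-B\hat u$. The function

$$\varphi(x)=\min_u\{\tfrac12\|A^{-1/2}Bu-x\|^2+R(u)\}$$

is finite and convex. The function $\frac12\|x\|^2-\varphi(x)$ is also convex, as a supremum of affine functions. Hence $\nabla\varphi$ exists and is 1-Lipschitz, and

$$r(y)=A^{1/2}\nabla\varphi(A^{-1/2}y).$$

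In particular, $\mathcal T$ is Lipschitz.

The optimality condition is $B^\top A^{-1}r\in\partial R(\hat u)$. Since $\mathcal T(y)=B\hat u+(I+Z)r$, replacing $(A,y)$ by $((I+Z)A,\mathcal T(y))$ leaves this condition unchanged. So the minimiser is the same, and the new residual is $(I+Z)r$. It follows that the corresponding map from $\theta'$ back to $\theta$ is a two-sided inverse of $\mathcal T$.

Almost everywhere, $Dr=A^{1/2}SA^{-1/2}$, where $S=\nabla^2\varphi$ is symmetric and $0\preceq S\preceq I$. Since $Z$ commutes with $A$,

$$\det(I+Z\,Dr)=\det(I+ZS)=\det(I+S^{1/2}ZS^{1/2}).$$

Take $C_j=S^{1/2}\Pi_jS^{1/2}$.

In Model II, the map $G_\theta(u)=u+\nabla R_0(u)+\sum_j\alpha_j\nabla R_j(u)$ is a $C^1$ diffeomorphism with inverse $\hat u_\theta$, and $\mathcal T=G_{\theta'}\circ G_\theta^{-1}$. This proves the first claim. With $J=(DG_\theta(\hat u))^{-1}$ we have $Dr_j=\alpha_j\nabla^2R_j(\hat u)J$. Take $C_j=\alpha_jJ^{1/2}\nabla^2R_j(\hat u)J^{1/2}$.

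In both models $\sum_jC_j\preceq I$ and $C_j$ has rank at most $m_j$, so $\operatorname{tr}C_j\le m_j$. □

The modified data $\mathcal T(y)$ do not have the law of $y$. We correct for this with the weight

$$W_z=\det(I+Dr_z)\exp\Big(-\frac{r_z^\top\xi}{\sigma}-\frac{r_z^\top r_z}{2\sigma^2}\Big). \tag{4}$$

Since $\xi=(y-Bu^\star)/\sigma$, one solve at $\theta$ determines $W_z$ for every $z$.

**Lemma 3.2.** *For $z\in(-1,\infty)^d$ we have $W_z>0$ almost surely, $\mathbb EW_z=1$, and*

$$L(\theta')=\mathbb E\big[\ell(\hat u_\theta(y),u^\star)\,W_z\big]. \tag{5}$$

*Proof.* The determinant is positive because $C_z\succeq\min(0,z_1,\dots,z_d)\,I$. For a locally Lipschitz bijection $\mathcal T$ and a Borel function $\psi\ge0$, the area formula (Evans and Gariepy 1992, Section 3.3) gives

$$\int\psi(y')\,dy'=\int\psi(\mathcal T(y))\,|\det D\mathcal T(y)|\,dy.$$

Condition on $u^\star$, and let $\psi(y')$ be $\ell(\hat u_{\theta'}(y'),u^\star)$ times the Gaussian density of the data. By Lemma 3.1, the loss at $\mathcal T(y)$ is $\ell(\hat u_\theta(y),u^\star)$. The ratio of the densities at $\mathcal T(y)$ and $y$ is the exponential in (4). This proves (5), and taking $\ell=1$ gives $\mathbb EW_z=1$. □

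### 3.3 The variance of the weights

The two factors in (4) can each be very large or very small, so they cannot be bounded separately. We capture their cancellation by comparing $W_z$ with $W_{4z}$, whose mean is known.

**Lemma 3.3.** *If $\theta\in\Theta$, $z\in\mathbb R^d$ and $\|z\|_\infty\le1/8$, then*

$$\mathbb EW_z^2\le e^{26\|z\|_\Lambda^2}.$$

*In particular, if $\|\theta'-\theta\|_\infty\le1/10$, then $\mathbb EW_z^2\le e^{30\|\theta'-\theta\|_\Lambda^2}$.*

*Proof.* The eigenvalues $\mu_i$ of $C_z$ satisfy $|\mu_i|\le\|z\|_\infty$. Using $\operatorname{tr}(C_jC_k)\ge0$ and $2z_jz_k\le z_j^2+z_k^2$, we obtain

$$\sum_i\mu_i^2=\sum_{j,k}z_jz_k\operatorname{tr}(C_jC_k)\le\sum_jz_j^2\operatorname{tr}\Big(C_j\sum_kC_k\Big)\le\|z\|_\Lambda^2. \tag{6}$$

We also have

$$\mathbb E\exp(6\|r_z\|^2/\sigma^2)\le\exp(36\|z\|_\Lambda^2). \tag{7}$$

In Model II this is immediate from Assumption 2.1. In Model I the vectors $r_j$ are orthogonal, so

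$$6\|r_z\|^2/\sigma^2\le12\|z\|_\Lambda^2+12\sum_jz_j^2\|\Pi_j\xi\|^2.$$

The exponential of the last term has mean $\prod_j(1-24z_j^2)^{-m_j/2}$. Since $24z_j^2\le1/2$, this is at most $\exp(24\|z\|_\Lambda^2)$, which proves (7).

For $|x|\le1/2$ we have $x-x^2\le\log(1+x)\le x$. Hence (3), (4) and (6) give

$$\frac{W_z^4}{W_{4z}}=e^{6\|r_z\|^2/\sigma^2}\prod_i\frac{(1+\mu_i)^4}{1+4\mu_i}\le e^{6\|r_z\|^2/\sigma^2+16\|z\|_\Lambda^2}.$$

By Cauchy–Schwarz, Lemma 3.2 and (7),

$$\mathbb EW_z^2\le(\mathbb EW_{4z})^{1/2}\Big(\mathbb E\frac{W_z^4}{W_{4z}}\Big)^{1/2}\le e^{26\|z\|_\Lambda^2}.$$

The last claim follows because $|e^h-1|\le1.06|h|$ for $|h|\le1/10$. □

### 3.4 Algorithm for bilevel learning with recycled solutions

Algorithm 1 performs all its solves at the anchors, before any upper level search. The solves can be run in parallel.

> **Algorithm 1: Global parameter learning with recycled solutions.**
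>
> **Input:** a set of $N(\varrho)$ anchors of radius $\varrho$; an accuracy $\varepsilon\in(0,1]$; a failure probability $p\in(0,1/2]$.
>
> 1. Choose a maximal subset $\Theta'\subset\Theta$ whose points are at least $\varepsilon/12$ apart in $\|\cdot\|_\Lambda$.
> 2. Set $n_1=\lceil64e^{30\varrho^2}\varepsilon^{-2}\rceil$ and $n_2=\lceil8\log(|\Theta'|/p)\rceil$. Draw $n_2$ independent batches of $n_1$ independent pairs $(u^\star,y)$.
> 3. Solve the lower level problem for every pair at every anchor.
> 4. For each $\theta\in\Theta'$, take an anchor $\theta_a$ as in Definition 2.2 and set $z_j=e^{\theta_j-\theta_{a,j}}-1$. Average $\ell(\hat u_{\theta_a}(y),u^\star)W_z$ over each batch. Let $\tilde L(\theta)$ be the median of these averages.
>
> **Output:** a minimiser of $\tilde L$ over $\Theta'$.

**Theorem 3.4.** *In either model, under Assumption 2.1, Algorithm 1 uses at most*

$$C\,N(\varrho)\,e^{30\varrho^2}\,\varepsilon^{-2}\Big[\log\frac{N(\varrho)}{p}+d\log\Big(1+\frac{24\varrho}{\varepsilon}\Big)\Big] \tag{8}$$

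*solves. With probability at least $1-p$, its output is an $\varepsilon$-minimiser, and the nearest-point extension of $\tilde L$ is within $\varepsilon/2$ of $L$ on all of $\Theta$.*

*Proof.* By comparing volumes, a ball of radius $\varrho$ contains at most $(1+24\varrho/\varepsilon)^d$ points of $\Theta'$. Thus $|\Theta'|\le N(\varrho)(1+24\varrho/\varepsilon)^d$, and the number of solves $N(\varrho)n_1n_2$ satisfies (8).

Fix $\theta\in\Theta'$. By Lemmas 3.2 and 3.3, each term in step 4 has mean $L(\theta)$ and variance at most $e^{30\varrho^2}$. By Chebyshev's inequality, a batch average is within $\varepsilon/4$ of $L(\theta)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\varepsilon/4$ with probability at most $e^{-n_2/8}\le p/|\Theta'|$. Hence $|\tilde L-L|\le\varepsilon/4$ on $\Theta'$ with probability at least $1-p$.

Every $\theta'\in\Theta$ is within $\varepsilon/12$ of some $\theta\in\Theta'$ in $\|\cdot\|_\Lambda$. Since $\Lambda_j\ge1$, the same holds in $\|\cdot\|_\infty$. The two lemmas then give

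$$|L(\theta')-L(\theta)|=\big|\mathbb E[(\ell-\tfrac12)(W_z-1)]\big|\le\tfrac12\big(e^{30\varepsilon^2/144}-1\big)^{1/2}\le\varepsilon/4.$$

Both conclusions follow. □

Because the whole objective is recovered, a known penalty on the parameters, such as a sampling cost, can be added afterwards without further solves.

## 4 Lower Bounds on the Number of Solves

### 4.1 Introduction

We now compare (8) with the best that any algorithm can do. The competing algorithm may choose parameters and data adaptively. The proofs remain valid if each solve also reveals all derivatives of $R$ at the reconstruction. They therefore cover methods that use exact Hessian systems and exact gradients of the individual losses.

### 4.2 Hiding a function in the regulariser

Let $u=(v,w)\in\mathbb R^m\times\mathbb R$ and $Bu=v$, so that one pixel is unmeasured. Take a deterministic ground truth $(v^\star,0)$. The loss is $\ell=\min\{1,w^2\}$, the truncated squared error in that pixel.

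**Lemma 4.1.** *Let $\nu>0$ and $q\in\mathbb R^m$. Let $g:\mathbb R^m\to[0,1]$ be smooth with bounded first and second derivatives. Suppose that $\tau>0$ satisfies $4\tau\sup\|\nabla^2g\|\le\nu$. Define*

$$R(v,w)=q^\top v+\frac\nu2\|v\|^2+\frac\tau2(w-g(v))^2$$

*for $w\in[-1,2]$, and $R=+\infty$ otherwise. Then $R$ is strongly convex, and in Model I*

$$\Pi_j\hat v=\frac{\Pi_j(y-\alpha_jq)}{1+\nu\alpha_j},\qquad\hat w=g(\hat v),\qquad L(\theta)=\mathbb E\,g(\hat v)^2.$$

*Proof.* On the domain, $|w-g(v)|\le2$. The second derivative of $R$ in a direction $(v',w')$ is therefore at least

$$\tfrac\nu2\|v'\|^2+\tau\big(w'-\nabla g(v)^\top v'\big)^2.$$

This is uniformly positive definite because $\nabla g$ is bounded. Minimising $E$ over $w$ gives $w=g(v)$. What remains is a quadratic in $v$ with the stated minimiser. □

### 4.3 Distinguishable parameters need separate solves

Define

$$\beta_j(t)=(\cosh t)^{-1/2}\exp\Big(-\frac{\Lambda_j^2}{4}\Big(1-\frac1{\cosh t}\Big)\Big),\qquad\beta(h)=\prod_j\beta_j(h_j/2).$$

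Each $\beta_j$ is even and decreases in $|t|$. Since $\cosh t\ge1+t^2/2$ and $\cosh t\ge e^{|t|}/2$,

$$\beta_j(t)\le e^{-\Lambda_j^2t^2/12}\quad(|t|\le1),\qquad\beta_j(t)\le\sqrt2\,e^{-|t|/2-\Lambda_j^2/12}\quad(|t|\ge1). \tag{9}$$

**Lemma 4.2.** *Let $0<\varepsilon\le1/12$ and $K\ge4$. Suppose that $\theta_1,\dots,\theta_K\in\Theta$ satisfy*

$$\sum_{b\ne a}\beta(\theta_a-\theta_b)\le\frac1{10}\qquad\text{for every }a.$$

*Then $Q(\varepsilon)\ge K/(200\varepsilon^2)$.*

The last step of the proof is the standard bandit argument of Auer et al. (2002).

*Proof.* **The model.** Use Lemma 4.1 with $q=0$ and with $\nu$ so large that $\nu\alpha_j\ge1$ on $\Theta$. In group $j$, let one coordinate of $v^\star$ equal $\sigma\Lambda_j$ and let the others vanish. Then

$$\|r_j\|\le\|\Pi_jy\|\le\sigma(\Lambda_j+\|\Pi_j\xi\|),$$

so Assumption 2.1 holds. The vector $\hat v$ has a Gaussian density $p_\theta$, and a law $P_\theta$, that do not depend on $g$.

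For two parameters $\theta,\theta'$, put $t_j=\log(1+\nu\alpha_j)-\log(1+\nu\alpha_j')$. Our choice of $\nu$ gives $|t_j|\ge|\theta_j-\theta_j'|/2$. The integral $\int\sqrt{p_\theta p_{\theta'}}$ is a product over coordinates of factors at most one. For normal laws with means $\mu,\mu'$ and standard deviations $s,s'$, the factor is

$$\Big(\frac{2ss'}{s^2+s'^2}\Big)^{1/2}\exp\Big(-\frac{(\mu-\mu')^2}{4(s^2+s'^2)}\Big).$$

For the distinguished coordinate of group $j$ this equals $\beta_j(t_j)$. Hence $\int\sqrt{p_\theta p_{\theta'}}\le\beta(\theta-\theta')$.

Let $\Omega_a$ be the set where $p_{\theta_a}>p_{\theta_b}$ for all $b\ne a$. These sets are open and disjoint. They cover $\mathbb R^m$ up to a null set, because the Gaussians are distinct. Moreover,

$$P_{\theta_a}(\Omega_a^c)\le\sum_{b\ne a}\int\sqrt{p_{\theta_a}p_{\theta_b}}\le\frac1{10}. \tag{10}$$

**The random regulariser.** Since $\Theta$ is compact, all $p_\theta$ are dominated by one bounded integrable function $\bar p$. Fix $\eta>0$. By filling the sets $\Omega_a$ with small cubes, choose finitely many smooth functions $\psi_i:\mathbb R^m\to[0,1]$ with disjoint compact supports, each support inside one $\Omega_a$, such that

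$$\int\psi_i^2\,\bar p\le\eta\quad\text{for all }i,\qquad\int\Big(1-\sum_i\psi_i^2\Big)\bar p\le\eta.$$

Set $g=\sum_i\omega_i\psi_i$ with independent bits $\omega_i\in\{0,1\}$, and choose one $\tau$ that works for all values of the bits.

Under hypothesis $0$, all bits have mean $1/2$. Under hypothesis $a\ge1$, the bits belonging to $\Omega_a$ have mean $1/2-4\varepsilon$ instead. Write $\mathbb P_a$ for the corresponding probabilities.

Under hypothesis $a$, the random variable $L(\theta)=\sum_i\omega_i\int\psi_i^2p_\theta$ has variance at most $\eta$. Its mean is within $\eta$ of

$$L_a(\theta)=\tfrac12-4\varepsilon P_\theta(\Omega_a).$$

Both $L$ and $L_a$ are 1-Lipschitz functions of $p_\theta\in L^1$. The compact family $\{p_\theta:\theta\in\Theta\}$ has a finite $\varepsilon/40$-net in $L^1$ that does not depend on $\eta$. Apply Chebyshev's inequality at the points of this net. For sufficiently small $\eta$, it gives

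$$\mathbb P_a\Big(\sup_\Theta|L-L_a|\le\varepsilon/10\Big)\ge0.99.$$

On this event, (10) shows that every $\varepsilon$-minimiser $\hat\theta$ satisfies $P_{\hat\theta}(\Omega_a)\ge0.6$. At most one index can have this property. A successful algorithm therefore yields a guess $\hat a$ with $\mathbb P_a(\hat a=a)\ge0.65$ for every $a\ge1$.

**Counting solves.** The query $(\theta,y)$ determines $\hat v$, and near $\hat v$ the function $g$ depends on at most one bit. Each solve thus reveals at most one bit. Suppose that the algorithm uses at most $Q$ solves, and let $Q_a$ count the distinct bits revealed in $\Omega_a$.

By the chain rule, the relative entropy of the algorithm's observations under $\mathbb P_0$ with respect to $\mathbb P_a$ is at most

$$-\tfrac12\log(1-64\varepsilon^2)\,\mathbb E_0Q_a\le64\varepsilon^2\,\mathbb E_0Q_a.$$

Pinsker's inequality gives

$$\mathbb P_a(\hat a=a)\le\mathbb P_0(\hat a=a)+(32\varepsilon^2\,\mathbb E_0Q_a)^{1/2}.$$

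Average over $a$, using concavity of the square root and $\sum_aQ_a\le Q$. This yields

$$0.65\le1/K+(32\varepsilon^2Q/K)^{1/2}.$$

Since $K\ge4$, we obtain $Q\ge K/(200\varepsilon^2)$. □

### 4.4 The complexity of global learning

**Theorem 4.3.** *Let $0<\varepsilon\le1/12$, and let $Q(\varepsilon)$ be as in Definition 2.3.*

*(a) If $\Theta$ is a box, then*

$$c_d\,\frac V{\varepsilon^2}\le Q(\varepsilon)\le C_d\,\frac V{\varepsilon^2}\log\frac V\varepsilon,$$

*where the lower bound requires $V\ge4(600d)^d$.*

*(b) If $\Theta$ is compact, then*

$$c\,\frac{e^{\mathcal H/96}}{\varepsilon^2}\le Q(\varepsilon)\le C\,\frac{e^{31\mathcal H}\,d}{\varepsilon^2}\log\frac1\varepsilon,$$

*where the lower bound requires that $\mathcal H\ge400$ and that $\Theta$ has diameter at most $1/10$ in $\|\cdot\|_\infty$.*

*Algorithm 1 achieves both upper bounds, in Model II as well as Model I.*

*Proof.* (a) Cut $\Theta$ into at most $(10\sqrt d)^dV$ boxes with sides at most $1/(10\sqrt d\,\Lambda_j)$. One point from each box gives anchors of radius $1/10$. The upper bound follows from (8) with $p=1/3$.

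For the lower bound, take a grid in $\Theta$ with spacing $300d/\Lambda_j$ in coordinate $j$. It has

$$K=\prod_j\Big(1+\Big\lfloor\frac{\Lambda_jT_j}{300d}\Big\rfloor\Big)\ge\frac V{(600d)^d}\ge4$$

points. Integrating (9) gives

$$\int_0^\infty\beta_j(t)\,dt\le\frac{\sqrt{3\pi}}{\Lambda_j}+2\sqrt2\,e^{-1/2-\Lambda_j^2/12}\le\frac6{\Lambda_j}.$$

Since $\beta_j$ decreases, it follows that $\sum_{k\ge1}\beta_j(150dk/\Lambda_j)\le1/(25d)$. Therefore

$$\sum_{b\ne a}\beta(\theta_a-\theta_b)\le\Big(1+\frac2{25d}\Big)^d-1\le\frac1{10},$$

and Lemma 4.2 applies.

(b) Choose $\varrho$ with $\log N(\varrho)+\varrho^2\le\mathcal H+1$. Then $N(\varrho)e^{30\varrho^2}\le e^{30(\mathcal H+1)}$. For $p=1/3$, the bracket in (8) is at most $Cd(\mathcal H+1)\log(1/\varepsilon)$. This gives the upper bound.

For the lower bound, take $\varrho^2=\mathcal H/2$, so that $N(\varrho)\ge e^{\mathcal H/2}$. By the diameter condition, a maximal $\varrho$-separated subset of $\Theta$ in $\|\cdot\|_\Lambda$ is a set of anchors. It therefore has at least $e^{\mathcal H/2}$ points. Keep $K=\lfloor e^{\mathcal H/96}/10\rfloor\ge4$ of them. By (9), any two satisfy

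$$\beta(\theta_a-\theta_b)\le e^{-\|\theta_a-\theta_b\|_\Lambda^2/48}\le e^{-\mathcal H/96}.$$

Lemma 4.2 applies again. □

For a single regularisation parameter, part (a) gives the order $\Lambda T/\varepsilon^2$ up to one logarithm, when $\Lambda T$ is large.

Part (b) locates the curse of dimensionality. Under its diameter condition and for fixed $\varepsilon$, a number of solves polynomial in $d$ suffices if and only if $\mathcal H=O(\log d)$.

For example, suppose that $\Lambda_j=\Lambda$, and that at most $k$ log-weights may change from a reference value, each by at most $1/20$. One anchor suffices and $\mathcal H\le k\Lambda^2/400$. For fixed $k$ and $\Lambda$, the number of solves is then at most linear in $d$, although there are $\binom dk$ choices of support.

**Remark 4.4 (a fixed convex penalty).** Consider the objective $\frac12\|Bu-y\|^2+\alpha R_\gamma(u)+\frac\lambda2\|u\|^2$ of Power and Pawley, with bounded ground truths. Constrain $u$ to a closed convex set that contains $0$ and on which $\|u\|\le U$. Suppose that $\ell$ is $M$-Lipschitz in $u$.

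The minimisers for penalties $\lambda$ and $\lambda'$ satisfy $(\lambda\hat u-\lambda'\hat u')^\top(\hat u-\hat u')\le0$, and hence $\|\hat u-\hat u'\|\le|1-\lambda'/\lambda|\,U$. On an interval $\alpha_0\le\alpha\le\alpha_0(1+\varepsilon/(MU))$, replacing $\lambda$ by $\lambda\alpha/\alpha_0$ therefore changes $L$ by at most $\varepsilon$. The modified problem belongs to Model I. Applying Theorem 3.4 on each such interval, with a union bound, gives a $3\varepsilon$-minimiser. The cost is the upper bound in (a) with $V$ replaced by $V+MUT/\varepsilon$.

**Remark 4.5 (the restriction on the parameters).** Weights inside the regulariser cannot be allowed for general $B$. Take two unmeasured unknowns $(v,w)$ and the regulariser $R(v,w)+\frac\alpha2(v-1)^2$, where $R$ is from Lemma 4.1 with $q=0$ and $\nu=1$. Then $L=g(\alpha/(1+\alpha))^2$, whatever the noise. The function $g$ may have an arbitrarily narrow dip, so no bounded number of solves can find the minimum for every $g$.

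## 5 Inexact Values and Gradients

### 5.1 Introduction

Grid search, derivative-free methods and inexact gradient methods pass only approximate values or gradients of $L$ to the upper level. We now ask how much this loses. Section 5.2 shows that little is lost when $d$ is fixed. Section 5.3 shows that the loss can be very large when $d$ grows.

### 5.2 Analyticity and learning few parameters

**Theorem 5.1.** *In either model, under Assumption 2.1, let $\theta\in\Theta$. The function $z\mapsto L(\theta+\log(1+z))$, with the logarithm taken componentwise, extends holomorphically to $\{z\in\mathbb C^d:\|z\|_\infty<1/8\}$. The extension has modulus at most $e^{13\|z\|_\Lambda^2}$. In particular, $L$ is real analytic near $\Theta$.*

*Proof.* By (5), it suffices to study $\mathbb E[\ell W_z]$, where (4) defines $W_z$ as an entire function of $z$. Write $z=a+ib$ with $a,b$ real, and put

$$X=(I+C_a)^{-1/2}C_b(I+C_a)^{-1/2}.$$

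This matrix is real and symmetric. By (6), its Frobenius norm is at most $\frac87\|b\|_\Lambda$. Since $|1+it|\le e^{t^2/2}$ for real $t$,

$$|\det(I+C_z)|=\det(I+C_a)\,|\det(I+iX)|\le\det(I+C_a)\,e^{\|b\|_\Lambda^2}.$$

The real part of $r_z^\top r_z$ is $\|r_a\|^2-\|r_b\|^2$. Hence

$$|W_z|\le W_a\exp\Big(\|b\|_\Lambda^2+\frac{\|r_b\|^2}{2\sigma^2}\Big).$$

Jensen's inequality and (7) give $\mathbb Ee^{\|r_b\|^2/\sigma^2}\le e^{6\|b\|_\Lambda^2}$. By Cauchy–Schwarz and Lemma 3.3,

$$\mathbb E|W_z|\le e^{13\|a\|_\Lambda^2+4\|b\|_\Lambda^2}\le e^{13\|z\|_\Lambda^2}.$$

This bound is locally uniform. The mean value inequality bounds the supremum of $|W_z|$ on a small polydisc by a multiple of its integral over a larger one, and so provides an integrable majorant. The expectation is therefore holomorphic. □

**Corollary 5.2.** *In either model, under Assumption 2.1, let $\Theta$ be a box and $0<\varepsilon\le1$. Put*

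$$\mathcal E=\frac{c_d\,\varepsilon}{(\log\log(16/\varepsilon))^d}.$$

*There are at most $C_dV\log^d(2/\varepsilon)$ points, fixed in advance, such that values of $L$ at these points with errors at most $\mathcal E$ determine $L$ on $\Theta$ to within $\varepsilon/2$.*

*Consequently, for fixed $d$, an $\varepsilon$-minimiser can be found with probability at least $2/3$ from $V\varepsilon^{-2}\operatorname{polylog}(2V/\varepsilon)$ inexact solves. No Jacobians are needed, and each solve need only give the loss to within $\mathcal E/2$.*

*Proof.* We use two facts about interpolation in $k+1$ Chebyshev points (Trefethen 2013, Theorems 8.2 and 15.2):

- For a function holomorphic and bounded by $M$ in the Bernstein ellipse of parameter 2, the uniform error is at most $4M2^{-k}$.
- The interpolation operator has uniform norm at most $\kappa=1+\frac2\pi\log(k+1)$.

Cut $\Theta$ into at most $20^dV$ boxes with sides at most $1/(20\Lambda_j)$. In each box, use the coordinates $z$ based at its lower corner. Each $z_j$ ranges over a subinterval $[0,b_j]$ of $[0,0.053/\Lambda_j]$, whose ellipse lies in $|z_j|\le0.06/\Lambda_j$. Theorem 5.1 bounds the extension of $L$ by $e^d$ on the product of these ellipses.

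Interpolating one variable at a time gives an error of at most $4de^d\kappa^d2^{-k}$. This is at most $\varepsilon/4$ for some $k\le C_d\log(2/\varepsilon)$. Errors in the values contribute at most $\kappa^d\mathcal E$, which is at most $\varepsilon/4$ for suitable $c_d$. A minimiser of the interpolants is thus an $\varepsilon$-minimiser.

By Hoeffding's inequality and a union bound, averaging $C_d\mathcal E^{-2}\log(2V/\varepsilon)$ exact losses per point gives all values to within $\mathcal E/2$ with probability at least $2/3$. The solver errors add at most $\mathcal E/2$. □

If $\ell$ is $M$-Lipschitz, it is enough to compute each reconstruction to accuracy $\mathcal E/(2M)$. This tolerance is known in advance and involves neither $\gamma$ nor $\lambda$. The work needed to reach it within one solve may still depend on both.

### 5.3 The limits of inexact gradients

The next construction hides a direction behind many vanishing derivatives. The idea comes from the statistical query lower bounds of Diakonikolas, Kane, and Stewart (2017).

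**Theorem 5.3.** *Fix $s>0$. For all sufficiently large $d$, there are a box $\Theta\subset\mathbb R^d$ with sides of order $d^{-1/2}$ and a family of instances of Model I, with $m=d$ and $\Lambda_j=1$, such that:*

*(a) Algorithm 1 finds a $1/8$-minimiser with probability at least $2/3$ from at most $C_sd$ solves, all at one parameter.*

*(b) Suppose that a randomised algorithm sees only values and gradients of $L$ at points of $\Theta$, each with an adversarial error of at most $d^{-s}$. To achieve the same guarantee on the family, it needs at least $\frac13e^{\sqrt d/2}-1$ evaluations.*

*Proof.* Put $k=\lceil4s\rceil+2$, $\omega=(2k)^{-1/2}$ and $D=\pi/(2\omega)$. Let $\Theta$ consist of the parameters with

$$\alpha_j=1+2Dx_j/\sqrt d,\qquad x\in[-1,1]^d.$$

Use Lemma 4.1 with $\sigma=1$, $v^\star=0$ and $q=(\frac12,\dots,\frac12)$. For large $d$ we have $|r_j|\le\alpha_j/2+|\xi_j|\le1+|\xi_j|$, so Assumption 2.1 holds. Also $|\theta_j|\le3D/\sqrt d\le1/10$, so $\theta=0$ alone is an anchor of radius $3D$. Theorem 3.4 gives (a), whatever $g$ and $\nu$ we choose.

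For (b), let $\zeta_1,\dots,\zeta_k$ be independent uniform signs with sum $S$, and define

$$G(t)=i^{-k}\,\mathbb E\big[\zeta_1\cdots\zeta_k\,e^{\omega^2S^2/2+i\omega St}\big].$$

Reversing all signs shows that this trigonometric polynomial is real. For a standard normal variable $Z$,

$$\mathbb E\,G(\mu+Z)=\sin^k(\omega\mu),$$

and

$$|G|\le\mathbb Ee^{\omega^2S^2/2}=\mathbb E\cosh^k(\omega Z)\le\mathbb Ee^{Z^2/4}=\sqrt2.$$

For each $\chi\in\{-1,1\}^d$, define an instance by

$$g(v)=\Big(\frac12-\frac14\,G\Big(-\frac{\chi^\top(v+q)}{\sqrt d}\Big)\Big)^{1/2}.$$

This function satisfies the conditions of Lemma 4.1.

In the limit $\nu=0$ we have $\hat v+q=\xi-Dx/\sqrt d$, and the objective becomes

$$L_0(\theta)=\frac12-\frac14\sin^k\Big(\frac\pi2\,\frac{\chi^\top x}{d}\Big).$$

It equals $1/4$ at $x=\chi$. The expression $\mathbb Eg(\hat v)^2$ is a finite sum of Gaussian characteristic functions, so it is jointly smooth in $(\nu,\theta)$ up to $\nu=0$. Choose $\nu>0$ so small that, for every $\chi$, the values and gradients of $L$ and $L_0$ differ by at most $d^{-s}/2$ on $\Theta$.

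Call a point *flat* if $|\chi^\top x|\le d^{3/4}$. The argument of the sine has a $\theta$-gradient of norm $\omega\|\alpha\|/(2\sqrt d)\le1$. At a flat point, both $|L_0-\frac12|$ and $\|\nabla L_0\|$ are therefore at most $k(2d^{-1/4})^{k-1}$. Since $(k-1)/4>s$, this is below $d^{-s}/2$ for large $d$. The adversary may thus report the value $1/2$ and the gradient $0$ at every flat point. For large $d$, no flat point is a $1/8$-minimiser.

Fix the random choices of an algorithm that makes at most $Q$ evaluations, and run it with all answers equal to $(1/2,0)$. This determines at most $Q+1$ points, including the output, that do not depend on $\chi$. For uniformly random $\chi$, Hoeffding's inequality shows that each point fails to be flat with probability at most $2e^{-\sqrt d/2}$.

If all the points are flat, the actual run is identical to this one and the algorithm fails. Its average success probability is therefore at most $2(Q+1)e^{-\sqrt d/2}$. This must be at least $2/3$, which proves (b). □

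## 6 Conclusions and Future Work

### 6.1 Conclusions

In the two convex models considered here, under Gaussian noise and Assumption 2.1, a reconstruction remains useful throughout a neighbourhood of the parameter at which it was computed. The size of this neighbourhood is set by the numbers $\Lambda_j$, whatever the conditioning of the lower level problem.

Section 3 turned this fact into a global method. Section 4 showed that, for a fixed number of data weights in a large box and a black-box regulariser, no algorithm improves on it by more than a logarithmic factor. For many data weights with short ranges, the entropy $\mathcal H$ decides whether polynomially many solves suffice. Section 5 showed that inexact values are nearly as good for few parameters, while recycled reconstructions can be far more informative for many.

### 6.2 Future Work

The constants have not been optimised, and we report no numerical experiments. A practical version of Algorithm 1 would need cheap estimates of the determinants in (4), for which Krylov methods are natural candidates. It would also need an efficient way to search the recovered objective.

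Three theoretical questions remain. The first is to close the gap between the exponents in Theorem 4.3b and to remove its diameter condition. The second is to decide whether fewer solves suffice for a specific regulariser such as TV, since our lower bounds use specially constructed ones. The third is to treat discrete noise, such as Poisson counts, where the change of variables is unavailable.
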